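# OPTIMALITY OF THE HALVING ALGORITHM BEYOND LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Bayesian sequential classification, the halving algorithm and the Shannon entropy procedure attain the optimal rate of convergence on lattices, but can miss it on other partially ordered sets. We consider finite posets with a bottom element and response densities $f,g$ with finite Kullback-Leibler numbers. Every such poset has a constant $h>0$ for which both procedures attain the optimal rate exactly, for every positive prior and every true state, whenever $g\le e^hf$. For symmetric Bernoulli responses, the critical accuracy is determined on a family of posets modelled on the known counterexample. Small information cannot replace the bound on the likelihood ratio, as an example with normal responses shows. A condition on the order alone that ensures optimality is also given.

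KEY WORDS: partially ordered set, halving algorithm, sequential selection of experiments, optimal rate of convergence, multiplicative weights, ladder heights.

## 1. Introduction: Background and Main Question.

An adaptive test tries to locate a student in a partially ordered set (poset) of knowledge states. An item is identified with a state $e$. Its response has density $f$ if the student's state is at least $e$, and density $g$ otherwise. Group testing with imperfect assays has the same structure. In both applications it is attractive to choose experiments greedily. The halving algorithm splits the posterior mass as evenly as possible, and the Shannon entropy procedure minimizes the expected entropy after one more observation.

Tatsuoka and Ferguson (2003) proved that on a lattice these rules drive the posterior probability of the true state to one at the optimal exponential rate. They also gave a poset on which the rules cycle through three experiments although two would suffice. Later work has treated a decision-theoretic formulation (Ferguson and Tatsuoka (2004)) and more general response models on lattices (Tatsuoka (2014), Tatsuoka, Chen and Lu (2023)).

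The counterexample has two special features. The poset is not a lattice, and the responses are correct with probability .99. We ask whether the second feature is needed. Can the order structure alone defeat the halving algorithm, however noisy the responses are?

With the likelihood ratio as the measure of noise, it cannot. On each finite poset with a bottom element, the greedy rules are exactly optimal once $g/f$ is bounded by a constant close enough to one. For the configuration in the counterexample, the change occurs at accuracy $(1+\sqrt5)/4\approx .809$.

The closest results in sequential design modify the greedy rule. Nowak (2011) obtains exponential convergence, without identifying an optimal exponent, for a randomized halving rule with a conservative update under a neighborliness condition. Kartik, Nayyar and Mitra (2018) propose best response to the posterior as a heuristic. The same authors (2019) prove optimality at a fixed horizon after raising the posterior to a power that tends to zero. Here the rule and the response distributions stay fixed as the sample grows.

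Section 2 gives a general theorem on best responses in matrix games, and Section 3 describes the poset model. Section 4 contains the main theorem and shows the limits of its hypothesis. Section 5 identifies posets on which no bound on the likelihood ratio is needed. The proofs are collected in the Appendix.

## 2. Best Responses with Small Steps.

Let $J$ be a finite set and let $\{a_e\}$ be a finite family of vectors in $[0,1]^J$. The value of the associated game is

$$v=\min_\rho\max_e\ \rho\cdot a_e,$$

where $\rho$ ranges over probability vectors on $J$. For $z\in\mathbb R^J$ put

$$\ell(z)=-\log\sum_{j\in J}e^{-z(j)},\qquad q_z(j)=e^{\ell(z)-z(j)}.$$

One may think of $z(j)$ as the evidence against alternative $j$, and of $q_z$ as the posterior distribution on the alternatives.

**Theorem 2.1.** *There are constants $h_0>0$ and $B<\infty$, depending only on $\{a_e\}$, with the following property. Let $0<h\le h_0$, and suppose that $z_i=z_{i-1}+H_ia_{e_i}$ for $i\ge1$, where $H_i\ge0$ and*

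$$q_{z_{i-1}}\cdot a_{e_i}\ \ge\ \max_e\ q_{z_{i-1}}\cdot a_e-h. \tag{1}$$

*Then, for a constant $b(z_0)$ and all $n$,*

$$\ell(z_n)\ \ge\ v\sum_{i=1}^nH_i-B\sum_{i=1}^nH_i\,1\{H_i>h\}-b(z_0). \tag{2}$$

**Remark.** Take all $H_i$ equal to a positive constant at most $h_0$. Since $\min_jz(j)\ge\ell(z)$, the empirical distribution of $e_1,\dots,e_n$ then guarantees the payoff $v-O(1/n)$. The standard analysis of multiplicative weights (Freund and Schapire (1999)) leaves an error proportional to the step size. Guo, Mu and Yang (2024) remove that error for rational games with an interior equilibrium. Theorem 2.1 needs no rationality, interiority or uniqueness assumption. Its proof combines the usual relative entropy potential with a second potential that only inefficient choices can change.

## 3. The Poset Model and Concave Procedures.

Throughout, $S$ is a finite poset with at least two elements and a bottom element $\hat0$. The experiments are the elements of $S\setminus\{\hat0\}$. If the true state is $s$, experiment $e$ gives an independent response with density $f$ when $e\le s$, and $g$ otherwise. We assume that the Kullback-Leibler numbers

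$$K_f=K(f,g),\qquad K_g=K(g,f)$$

are positive and finite, and that the prior is positive on $S$. With $\pi_n$ the posterior after $n$ observations, the rate of convergence is

$$\alpha=\liminf_{n\to\infty}-\frac1n\log(1-\pi_n(s)).$$

Write ${\uparrow}e=\{j:j\ge e\}$, and let $C_s$ be the set of covers of $s$. Call an experiment *inner* if $e\le s$, and *outer* otherwise. The set of states that $e$ separates from $s$ is $D_e=S\setminus{\uparrow}e$ for inner $e$, and $D_e={\uparrow}e$ for outer $e$. Put $K_e=K_f$ in the first case and $K_e=K_g$ in the second.

By Theorem 2.2 of Tatsuoka and Ferguson (2003), every selection rule has $\alpha\le v^*(s)$ a.s., and this rate is attainable, where

$$v^*(s)=\max_p\min_{j\ne s}\sum_{e:\,j\in D_e}p_eK_e \tag{3}$$

and $p$ ranges over probability vectors on the experiments.

Let $\tau(s)$ be the smallest total $\sum y_e$ of nonnegative weights on the outer experiments such that $\sum_{e\le c}y_e\ge1$ for all $c\in C_s$. Let $\delta(s)=1$ if $s\ne\hat0$, and $\delta(\hat0)=0$.

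**Lemma 3.1.** *For every $s\in S$,*

$$\frac1{v^*(s)}=\frac{\delta(s)}{K_f}+\frac{\tau(s)}{K_g}.$$

On a lattice, $\tau(s)=|C_s|$. In general, an optimal rule must in effect solve a fractional covering problem.

**Definition.** *A concave procedure chooses at each stage an experiment maximizing $U(\pi_n({\uparrow}e))$. Here $U$ is continuous and concave on $[0,1]$, positive on $(0,1)$, zero at both endpoints, and has finite one-sided derivatives there. Ties may be broken in any nonanticipating way.*

The halving algorithm has $U(x)=\min(x,1-x)$. For the Shannon entropy procedure, $U(x)$ is the mutual information between a response and a choice of $f$ or $g$ made with probabilities $x$ and $1-x$. This function is concave, with endpoint slopes $K_f$ and $-K_g$.

The bottom element excludes a trivial failure. On a two-element antichain the halving algorithm is always tied, and it may choose the less informative experiment whenever $K_f\ne K_g$.

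## 4. Optimal Rates with Noisy Responses.

Let $Y_1,Y_2,\dots$ be independent copies of $\log(g(X)/f(X))$, where $X$ has density $g$. Define the ladder epoch and ladder height

$$T=\min\{k\ge1:Y_1+\dots+Y_k\ge0\},\qquad H=Y_1+\dots+Y_T.$$

Then $ET<\infty$, and $EH=K_g\,ET$ by Wald's identity.

**Theorem 4.1.** *For each $S$ there are constants $h>0$ and $B<\infty$, depending on $S$ alone, such that for all $f,g$, every prior, every true state $s$ and every concave procedure,*

$$\alpha\ \ge\ \Big(1-B\,\frac{E[H;H>h]}{EH}\Big)\,v^*(s)\quad\text{a.s.} \tag{4}$$

*In particular, if $g\le e^hf$, then every concave procedure attains the optimal rate a.s.*

For Bernoulli responses with success probabilities $p_u$ under $f$ and $p_l<p_u$ under $g$, the condition is $1-p_l\le e^h(1-p_u)$.

The constant $h$ comes from a compactness argument, but for some posets the threshold can be found exactly. Given a family $\mathcal D$ of nonempty sets with finite union $C$, define a poset $S(\mathcal D)$ with three levels. The lowest level is $\hat0$. The middle level consists of a state $s$ and the members of $\mathcal D$. The top level is $C$, with each $c\in C$ placed above $s$ and above the sets that contain it.

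For $k>l\ge2$, let $S_{k,l}$ be the poset obtained when $C$ is an array with $k$ rows and $l$ columns, and $\mathcal D$ consists of the rows and columns. Here $\tau(s)=l$, because the columns cover $C$ and no set has more than $k$ points. The equation

$$\beta=\Big(1-\frac{1-\beta}{l}\Big)^k \tag{5}$$

has a unique root $\beta_{k,l}$ in $(0,1)$. Indeed, its right side is strictly convex, is positive at 0, and equals 1 at $\beta=1$ with slope $k/l>1$.

**Theorem 4.2.** *Let $s$ be the true state in $S_{k,l}$. Let the responses be Bernoulli with $1/2<p_u=1-p_l<1$, and put $\beta=p_l/p_u$ and $K=K_f=K_g$. Fix a concave procedure.*

(i) *If $\beta>\beta_{k,l}$, then for every prior the optimal rate $K/(l+1)$ is attained a.s.*

(ii) *If $\beta<\beta_{k,l}$, then for every $\epsilon>0$ there is a prior under which $\alpha\le K/(k+1)$ with probability at least $1-\epsilon$.*

**Example 4.1.** The poset $S_{3,2}$ has the configuration of three pairs and two triples used in the counterexample of Tatsuoka and Ferguson. Equation (5) becomes $8\beta=(1+\beta)^3$, so $\beta_{3,2}=\sqrt5-2$. The greedy rules are therefore optimal at $s$ for all priors when $p_u<(1+\sqrt5)/4$, and fail for some priors when $p_u>(1+\sqrt5)/4$.

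No single $h$ serves all posets. With $k=l+1$ and $l\to\infty$, the right side of (5) tends to $e^{\beta-1}>\beta$, so $\beta_{l+1,l}\to1$.

One might expect small Kullback-Leibler numbers to suffice in Theorem 4.1. The next result shows that they do not.

**Theorem 4.3.** *Let $f$ and $g$ be normal densities with variance one and means differing by $\theta>0$.*

(i) *For each $S$ there is $c>0$ such that, for all sufficiently small $\theta$, every concave procedure has $\alpha\ge(1-e^{-c/\theta^2})v^*(s)$ a.s., for every prior and true state.*

(ii) *Let $\mathcal D$ consist of the seven lines of the Fano plane and their seven complements, and let $s$ be the true state in $S(\mathcal D)$. For all sufficiently small $\theta$, every concave procedure has $\alpha<v^*(s)$ a.s., for every prior.*

## 5. Optimal Rates with Arbitrary Responses.

For nonempty $A\subseteq C_s$ and outer $e$, call $A_e=A\cap{\uparrow}e$ the *trace* of $e$ on $A$. A trace is *maximal* if no other trace on $A$ properly contains it.

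**Definition.** *Consider nonnegative weights $y_e$, carried by outer experiments whose traces on $A$ are maximal, such that $\sum_{e\le c}y_e=1$ for every $c\in A$. Let $\Gamma(s)$ be the largest value of $\sum y_e$ over all such $A$ and $y$. If $C_s$ is empty, let $\Gamma(s)=0$.*

**Theorem 5.1.** *For all $f,g$, every prior and every concave procedure,*

$$\frac1\alpha\le\frac{\delta(s)}{K_f}+\frac{\Gamma(s)}{K_g}\quad\text{a.s.}$$

*Hence the optimal rate is attained if $\Gamma(s)\le\tau(s)$.*

This condition and the fluid limit used in its proof are adapted from the local pooling theory of longest-queue-first scheduling. See Dimakis and Walrand (2006) and Joo, Lin and Shroff (2009).

**Corollary 5.1.** (i) *If each experiment separates $s$ from at most $\Delta$ of its covers, then $\Gamma(s)\le\max(1,\Delta/2)\,\tau(s)$. Thus concave procedures are optimal at $s$ when $\Delta\le2$.*

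(ii) *If $S$ is a subposet of a product of two chains, then concave procedures are optimal at every state.*

Lattices have $\Delta\le1$, so for concave procedures part (i) extends the lattice theorem of Tatsuoka and Ferguson. By Theorem 4.2(ii), the resulting bound on the rate is attained on $S_{\Delta,2}$ for each $\Delta\ge3$. Part (ii) applies to any collection of profiles on two graded attributes that has a least profile.

## Appendix. Proofs.

**Proof of Theorem 2.1.** Let $Q$ be the set of probability vectors $\rho$ with $\max_e\rho\cdot a_e=v$. Call $e$ *tight* if $\rho\cdot a_e=v$ for all $\rho\in Q$, and *slack* otherwise. By averaging elements of $Q$, we find $\rho^*\in Q$ and $\gamma\in(0,1]$ such that $\rho^*\cdot a_e\le v-\gamma$ for every slack $e$.

Let $L\supseteq Q$ be the compact set of probability vectors satisfying $\rho\cdot a_e=v$ for all tight $e$. Define

$$F(z)=\rho^*\cdot z-\ell(z),\qquad G(z)=\min_{\rho\in L}K(\rho,q_z),\qquad \Psi(z)=F(z)-G(z).$$

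Note that $F\ge0$. Writing $En$ for Shannon entropy, we have $K(\rho,q_z)=\rho\cdot z-\ell(z)-En(\rho)$. Hence

$$\Psi(z)=\max_{\rho\in L}\,[(\rho^*-\rho)\cdot z+En(\rho)]. \tag{6}$$

Consider a step $z'=z+Ha_e$ with $H\ge0$. Each of $F$, $G$ and $\Psi$ changes by at most $H$ in absolute value. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives

$$F(z')-F(z)\le H\,(\rho^*\cdot a_e-q_z\cdot a_e+H/2). \tag{7}$$

If $e$ is tight, then $\Psi(z')=\Psi(z)$ by (6). In general, let $\rho'$ attain the minimum defining $G(z')$. Then (6) gives $\Psi(z')-\Psi(z)\le H(\rho^*-\rho')\cdot a_e$. By Pinsker's inequality, $\rho'\cdot a_e\ge q_{z'}\cdot a_e-\sqrt{G(z')/2}$. Also $q_{z'}\ge e^{-H}q_z$, so $q_{z'}\cdot a_e\ge q_z\cdot a_e-H$. Therefore

$$\Psi(z')-\Psi(z)\le H\Big(\rho^*\cdot a_e-q_z\cdot a_e+H+\sqrt{G(z')/2}\Big). \tag{8}$$

Put $\eta=\gamma^2/16$. There is $\epsilon>0$ such that

$$G(z)\ge\eta\quad\text{implies}\quad\max_e\,q_z\cdot a_e\ge v+\epsilon. \tag{9}$$

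Otherwise some sequence of vectors $q_z$ with $G(z)\ge\eta$ would converge to a point $\rho\in Q$. Along it $G(z)\le K(\rho,q_z)\to0$, a contradiction.

Let $h_0=\min(\eta,\epsilon/2)$, and define

$$\Lambda=\max(F,\ \Psi+2\eta)=\Psi+\max(G,2\eta).$$

We claim that every step satisfying (1) with $H\le h\le h_0$ has

$$\Lambda(z')\le\Lambda(z)-\tfrac\gamma2H\,1\{e\text{ is slack}\}. \tag{10}$$

Suppose first that $G(z')\ge2\eta$. Then $G(z)\ge\eta$, so (1) and (9) give $q_z\cdot a_e\ge v+\epsilon-h$. By (7),

$$\Lambda(z')=F(z')\le F(z)+H(\rho^*\cdot a_e-v),$$

which implies (10).

Suppose instead that $G(z')<2\eta$, so that $\Lambda(z')=\Psi(z')+2\eta$. For tight $e$, (10) follows from $\Psi(z')=\Psi(z)$. For slack $e$, use $q_z\cdot a_e\ge v-h$ in (8):

$$\Psi(z')-\Psi(z)\le H(-\gamma+2h+\gamma/4)\le-\gamma H/2.$$

This proves (10).

Among the first $n$ steps, let $t$ be the total size of all steps, $t_1$ that of the steps with $H_i>h$, and $t_2$ that of the remaining slack steps. A large step increases $\Lambda$ by at most its size. Hence

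$$F(z_n)+\tfrac\gamma2t_2\le\Lambda(z_0)+t_1.$$

Since $F\ge0$ and $0\le v\le1$, it follows that

$$\ell(z_n)=\rho^*\cdot z_n-F(z_n)\ge\rho^*\cdot z_0+vt-t_1-t_2-F(z_n)\ge\rho^*\cdot z_0+vt-t_1-\tfrac2\gamma(\Lambda(z_0)+t_1).$$

This is (2) with $B=1+2/\gamma$. ∎

**Proof of Lemma 3.1.** Suppose $p$ achieves the value $u$ in (3). Only outer experiments separate $s$ from its covers, so they have total mass at least $u\tau(s)/K_g$. If $s\ne\hat0$, only inner experiments separate $s$ from $\hat0$, so they have mass at least $u/K_f$.

Conversely, put mass $u\delta(s)/K_f$ on $s$ and masses $uy_e/K_g$ on the outer experiments, where $y$ attains $\tau(s)$. Experiment $s$ separates every $j\not\ge s$, and every $j>s$ lies at or above a cover. These masses therefore achieve $u$. ∎

The remaining proofs use three propositions about a fixed concave procedure and true state $s$. Let $J=\{j:j>s\}$, and put

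$$w_n(j)=\frac{\pi_n(j)}{\pi_n(s)},\qquad W_n=w_n(S\setminus\{s\}),\qquad V_n=w_n(J),$$

where $w_n$ is extended additively to sets. In the first $n$ stages, let $n_e(n)$ be the number of uses of $e$, let $N_n$ be the number of outer observations, and let $Z_e(n)$ be the log likelihood ratio in favor of $s$ collected from $e$. Then

$$w_n(j)=w_0(j)\exp\Big\{-\sum_{e:\,j\in D_e}Z_e(n)\Big\}. \tag{11}$$

By the strong law, almost surely

$$\max_{k\le n}|Z_e(k)-K_en_e(k)|=o(n). \tag{12}$$

Moreover, $Z_e(n)\to\infty$ if $e$ is used infinitely often (i.o.), and otherwise $Z_e(n)$ is eventually constant. In particular, each $Z_e$ is bounded below. Constants in $O(\cdot)$ may depend on the sample path.

**Proposition 1.** (i) *There are $w^*,c_0>0$, depending only on $U$ and $S$, such that whenever $W_n\le w^*$, the next experiment $e$ is either $s$ or an outer experiment maximizing $w_n({\uparrow}e)$ among outer experiments. In both cases $w_n(D_e)\ge c_0W_n$.*

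(ii) *Almost surely $W_n\to0$, and each outer $e$ used i.o. satisfies*

$$w_n({\uparrow}e\setminus{\uparrow}s)=O(e^{-Z_e(n)})\,w_n(S\setminus{\uparrow}s). \tag{13}$$

*For all large $n$, if the next experiment is outer, then $V_n\ge c_0W_n/2$.*

**Proof.** (i) The score of $e$ is $U(\pi_n(D_e))$ if $e$ is outer, and $U(1-\pi_n(D_e))$ if it is inner. For small $W_n$, each is strictly increasing in $\pi_n(D_e)$ and lies between two positive constant multiples of it. An inner $e\ne s$ has $D_e\subsetneq D_s$, so it is not chosen. Some experiment separates the most probable false state from $s$, and it has $w_n(D_e)\ge W_n/|S|$. This gives $c_0$.

(ii) By (11), each $w_n(j)$ has a finite limit, and the score of any experiment used i.o. tends to zero. If some $j\ne s$ had a positive limit, an experiment separating $j$ from $s$ would have a positive limiting score. This is impossible, so $W_n\to0$.

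If $s=\hat0$, both sides of (13) vanish. Otherwise, by (i), the only inner experiment used i.o. is $s$. Thus $w_n(\hat0)$ is eventually a constant multiple of $e^{-Z_s(n)}$. Each $j\in{\uparrow}e\setminus{\uparrow}s$ has $w_n(j)=O(e^{-Z_s(n)-Z_e(n)})$, which gives (13). The last assertion follows from (13) and (i). ∎

**Proposition 2.** *If $C_s$ is empty, then $\alpha=K_f=v^*(s)$ a.s. Otherwise the following hold almost surely, for every $\kappa>0$.*

(i) *If $-\log V_n\ge\kappa N_n-o(n)$, then $1/\alpha\le\delta(s)/K_f+1/\kappa$.*

(ii) *If $-\log V_n\le\kappa N_n+o(n)$, then $1/\alpha\ge\delta(s)/K_f+1/\kappa$.*

**Proof.** Put $M_n=-\log W_n$, so that $\alpha=\liminf M_n/n$. By (11) and (12), $M_k\le M_n+o(n)$ uniformly in $k\le n$.

If $s$ is chosen at a late stage $k+1$, then $c_0W_k\le w_k(D_s)=O(e^{-Z_s(k)})$. Applying this at the last such stage up to $n$ gives

$$n-N_n\le\delta(s)M_n/K_f+o(n). \tag{14}$$

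If $C_s$ is empty, then $V_n=0$, so $N_n$ is bounded by Proposition 1(ii). The first assertion follows.

For (i), let $k+1$ be the last outer stage up to $n$. By Proposition 1(ii),

$$\kappa N_n\le-\log V_k+o(n)\le M_k+o(n)\le M_n+o(n).$$

Combine this with (14).

For (ii), we have $M_n\le-\log V_n\le\kappa N_n+o(n)$. If $s\ne\hat0$, we also have $M_n\le-\log w_n(\hat0)=K_f(n-N_n)+o(n)$. Adding the resulting bounds on $N_n$ and $n-N_n$ completes the proof. ∎

From now on assume that $C_s$ is nonempty. There are then infinitely many outer observations, and their values of $\log(g/f)$ form an i.i.d. sequence. Divide this sequence into *runs*, ending a run as soon as its sum is nonnegative. The lengths and sums $(T_i,H_i)$ of the runs are i.i.d. copies of $(T,H)$. Each is independent of the history up to and including the choice of the run's first experiment.

If $i$ runs are complete at stage $n$, the strong law gives

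$$N_n=i\,ET+o(n),\qquad H_1+\dots+H_i=K_gN_n+o(n). \tag{15}$$

The unfinished run changes $\log V_n$ by $o(n)$, because the sum of the absolute increments in a run has finite mean.

The next proposition extends an observation made for Bernoulli responses in Example 4.1 of Tatsuoka and Ferguson (2003). For outer $e$, let $a_e$ be the indicator vector of $J\cap{\uparrow}e$. Let $z_i(j)$, $j\in J$, be the value of $-\log w_n(j)$ at the end of run $i$.

**Proposition 3.** *Almost surely, for all large $i$, run $i$ uses a single experiment $e_i$. Moreover,*

$$z_i=z_{i-1}+H_ia_{e_i},\qquad q_{z_{i-1}}\cdot a_{e_i}\ge\max_e\,q_{z_{i-1}}\cdot a_e-o(1).$$

**Proof.** Suppose a late run starts with $e$ at stage $n+1$. Suppose also that $e$ has been used at every stage from $n+1$ through $k$, and that the run is unfinished. The odds on ${\uparrow}e$ have then been multiplied by some $\lambda>1$, and the other odds are unchanged. We show that $e$ is chosen again.

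For another outer experiment $e'$,

$$w_k({\uparrow}e')=w_n({\uparrow}e')+(\lambda-1)w_n({\uparrow}e'\cap{\uparrow}e)<\lambda w_n({\uparrow}e)=w_k({\uparrow}e).$$

The inequality is strict because equality would force ${\uparrow}e'={\uparrow}e$.

It remains to compare $e$ with $s$ when $s\ne\hat0$. Let $x,x'$ be the posterior probabilities of ${\uparrow}e$ at stages $n$ and $k$, and let $y,y'$ be those of $D_s$. All four are $o(1)$ as $n\to\infty$, uniformly in $k$. Bayes' rule gives $x'-x=(\lambda-1)x(1-x')$. The slopes of $U$ near zero tend to $U'(0)>0$, and $U(x)\le U'(0)x$. Thus, for large $n$,

$$U(x')\ge\big(1+\tfrac12(\lambda-1)\big)U(x).$$

By (13), eventually $y'\le(1+\tfrac14(\lambda-1))y$. The function $U(1-y)$ increases for small $y$, while $U(1-y)/y$ is nonincreasing. Hence

$$U(1-y')\le\big(1+\tfrac14(\lambda-1)\big)U(1-y).$$

Since $e$ was chosen at stage $n+1$, we have $U(1-y)\le U(x)$. So $e$ is now strictly preferred to $s$, and by induction the run uses only $e$.

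Inner experiments do not change the odds on $J$, which gives the recursion. The final inequality follows from Proposition 1, since $w_n({\uparrow}e\setminus{\uparrow}s)=o(V_n)$ when $e$ is chosen. ∎

**Proof of Theorem 4.1.** States with no covers are handled by Proposition 2. For any other $s$, the minimax theorem shows that the game with vectors $a_e$ has value

$$\max_p\min_{j\in J}\sum_{e\le j}p_e=1/\tau(s),$$

where $p$ ranges over probability vectors on the outer experiments. Let $h$ be the smallest of the constants $h_0$ supplied by Theorem 2.1 as $s$ varies. Let $B_s$ denote the other constant in that theorem.

By Proposition 3, condition (1) holds from some run on. Apply (2) from that run onward. With $r=E[H;H>h]/EH$, the strong law and (15) give

$$-\log V_n\ge\frac{K_g}{\tau(s)}\,(1-\tau(s)B_sr)\,N_n-o(n).$$

Take $B=\max_s\tau(s)B_s$. If $Br\ge1$, then (4) is trivial. Otherwise it follows from Proposition 2(i) and Lemma 3.1.

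Finally, $g\le e^hf$ implies $H\le Y_T\le h$, so $r=0$. ∎

In $S(\mathcal D)$, the up-set of a point of $C$ is properly contained in that of a member of $\mathcal D$. Thus only $s$ and members of $\mathcal D$ are chosen while $W_n\le w^*$. In the next two proofs, the *weight* of a subset of $C$ is the sum of the current odds of its points.

**Proof of Theorem 4.2.** (i) Each $H_i$ is either 0 or $d=\log(1/\beta)$. Let $u_1,\dots,u_l$ be the column weights, and put

$$R=k\sum_{t=1}^l\log u_t-\sum_{c\in C}\log w_n(c).$$

No point outweighs its column, so $R\ge0$. Runs on columns and runs of height zero leave $R$ unchanged.

Consider a late run of height $d$ on a row, and let $x_t$ be that row's share of the weight of column $t$. Proposition 3 gives $\sum x_tu_t\ge(1-o(1))\max_tu_t$, and so $\sum x_t\ge1-o(1)$. By concavity of the logarithm, the change in $R$ is

$$k\sum_t\log(1-(1-\beta)x_t)+ld\ \le\ l\Big[k\log\Big(1-\frac{1-\beta}l\Big)-\log\beta\Big]+o(1).$$

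The bracket is negative for $\beta>\beta_{k,l}$. There are therefore only finitely many such runs.

Every later run of positive height multiplies a column of nearly maximal weight by $\beta$. Hence the ratios of the column weights stay bounded. After $i$ runs, $-\sum_t\log u_t=H_1+\dots+H_i+O(1)$. By (15), $-\log V_n=KN_n/l+o(n)$, and Proposition 2 applies.

(ii) Put $r=\beta^{1/k}$. The inequality $\beta<\beta_{k,l}$ is equivalent to

$$\frac{1-r}{1-\beta}>\frac1l. \tag{16}$$

Give prior odds $ar^{i-1}$ to each point in row $i$, odds $a$ to $\hat0$, and odds $ab$ to each member of $\mathcal D$. Here $a,b>0$ will be small. Under $s$, $W_n$ is a nonnegative martingale. Thus, with probability at least $1-W_0/w^*$, we have $W_n\le w^*$ for all $n$. We work on this event.

Until a column is used, each column has weight $V_n/l$, and each column regarded as a state has odds $b\,w_n(\hat0)$. The row weights are proportional to integer powers of $r$ whose exponents are distinct modulo $k$. The heaviest row therefore has weight at least

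$$\frac{V_n}{1+r+\dots+r^{k-1}}=\frac{1-r}{1-\beta}\,V_n.$$

Suppose $e$ is the first column chosen. By Proposition 1(i), $w_n({\uparrow}e)\ge c_0w_n(\hat0)$, and $w_n({\uparrow}e)$ is at least the weight of every row. For $b<c_0$ this gives

$$\frac{V_n}l=w_n({\uparrow}e)-b\,w_n(\hat0)\ge\Big(1-\frac b{c_0}\Big)\frac{1-r}{1-\beta}\,V_n.$$

For small $b$, this contradicts (16).

Thus no column is ever used. Some row is used at most $N_n/k$ times, so $-\log V_n\le KN_n/k+o(n)$. Apply Proposition 2(ii), and choose $a$ so that $W_0\le\epsilon w^*$. ∎

**Proof of Theorem 4.3.** Here $Y=Y_1$ is normal with mean $\theta^2/2$ and variance $\theta^2$. Given $T$ and the position $-x\le0$ before the last step, $H$ is distributed as $Y-x$ conditional on $Y\ge x$. The normal hazard rate is increasing, so $H$ is stochastically smaller than $Y$ conditional on $Y\ge0$. Also $P(Y\ge0)\ge1/2$ and $EH\ge EY^+\ge\theta/\sqrt{2\pi}$. As $\theta\to0$, it follows that

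$$\frac{EH^2}{EH}=O(\theta),\qquad \frac{E[H;H>h]}{EH}\le\frac{2E[Y;Y>h]}{EY^+}=O\big(P(Y>h)^{1/2}\big).$$

Part (i) follows from (4) and the normal tail bound.

For (ii), each set in $\mathcal D$ has at most four points, and each point lies in four complements of lines. Hence $\tau(s)=7/4$. Take $\theta$ small enough that $EH^2<.14\,EH$. Call run $i$ *balanced* if $q_{z_{i-1}}(c)\ge.01$ for all seven points $c$.

If a point has probability below $.01$, the probabilities of the three lines through it sum to less than $1.02$. The complement of one of them then has probability above $.66$. By Proposition 3, a late unbalanced run uses a set of probability at least $.65$.

Let $F(z)=\frac17\sum_cz(c)-\ell(z)\ge0$. The calculation giving (7) applies to this $F$, and $F$ increases by at most $H_i$ in any late run. Since $.65-4/7>.07$, for large $i$ we have

$$F(z_i)-F(z_{i-1})\le-.07H_i+\tfrac12H_i^2+2H_i\,1\{\text{run }i\text{ is balanced}\}.$$

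Sum this inequality and apply the strong law for martingale differences. Since $F\ge0$ and $-.07\,EH+EH^2/2<0$, balanced runs have positive lower density.

Suppose a balanced run uses the complement of a line and has $H_i>\log1000$. Measure weights in units of the total weight of $C$ before the run. Afterwards the complement weighs less than $.001$, while each point of the line weighs at least $.01$. Every other member of $\mathcal D$ misses a point of that line. By Proposition 3, the next run uses the line if $i$ is large.

The event $H_i>\log1000$ has fixed positive probability and is independent of the history at the start of the run. Thus runs that use lines have positive lower density. By (15), for some $\sigma\in(0,1)$, at least $\sigma N_n-o(n)$ of the first $n$ observations use lines. Some point is therefore separated from $s$ at most $(4-\sigma)N_n/7+o(n)$ times. Hence

$$-\log V_n\le K_g(4-\sigma)N_n/7+o(n).$$

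Proposition 2(ii) and Lemma 3.1 give $\alpha<v^*(s)$. ∎

**Proof of Theorem 5.1.** By Proposition 2, it suffices to show that $-\log V_n\ge K_gN_n/\Gamma(s)-o(n)$. Fix a sample path on which (12) and Proposition 1 hold.

Every sequence of integers tending to infinity has a subsequence along which, for each outer $e$, the function $t\mapsto n_e(\lfloor nt\rfloor)/n$ converges uniformly on $[0,1]$. The limits $\xi_e$ are nondecreasing and Lipschitz, and vanish at 0. For $j\in J$, put

$$\zeta_j=\sum_{\text{outer }e\le j}\xi_e,\qquad \zeta=\min_{j\in J}\zeta_j=\min_{c\in C_s}\zeta_c.$$

By (11) and (12), $-n^{-1}\log w_{\lfloor nt\rfloor}(j)\to K_g\zeta_j(t)$ uniformly along the subsequence. It is therefore enough to prove

$$\sum_e\xi_e(1)\le\Gamma(s)\,\zeta(1). \tag{17}$$

Fix $t\in(0,1)$ at which all these functions are differentiable, and let $A=\{c\in C_s:\zeta_c(t)=\zeta(t)\}$. We claim that $\xi_e'(t)>0$ implies that $A_e$ is maximal.

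If $\xi_e'(t)>0$, then $\xi_e(t)>0$, and $e$ is chosen at stages $k_n+1$ with $k_n/n\to t$. Suppose $A_e\subsetneq A_{e'}$, and take $c\in A_{e'}\setminus A_e$.

Consider $j\in J\cap({\uparrow}e\setminus{\uparrow}e')$ and a cover $c'\le j$ of $s$. If $\zeta_j(t)=\zeta(t)$, then $c'\in A$. Moreover $e\le c'$, since otherwise $\zeta_j(t)\ge\zeta_{c'}(t)+\xi_e(t)$. This gives $c'\in A_{e'}$ and hence $j\ge e'$, a contradiction. Thus $\zeta_j(t)>\zeta_c(t)$, and $w_{k_n}(j)=o(w_{k_n}(c))$.

For the states outside ${\uparrow}s$, Proposition 1(ii) gives

$$w_{k_n}({\uparrow}e\setminus{\uparrow}s)=O(e^{-Z_e(k_n)})\,V_{k_n}\le e^{-nK_g\xi_e(t)+o(n)}\,w_{k_n}(c).$$

Altogether $w_{k_n}({\uparrow}e\setminus{\uparrow}e')=o(w_{k_n}(c))$, while $c\in{\uparrow}e'\setminus{\uparrow}e$. This contradicts the choice of $e$ and proves the claim.

For $c\in A$, the function $\zeta_c-\zeta$ has a minimum at $t$, so $\sum_{e\le c}\xi_e'(t)=\zeta'(t)$. If $\zeta'(t)>0$, the weights $\xi_e'(t)/\zeta'(t)$ are admissible in the definition of $\Gamma(s)$. If $\zeta'(t)=0$, all $\xi_e'(t)$ vanish, because maximal traces are nonempty. In both cases $\sum_e\xi_e'(t)\le\Gamma(s)\zeta'(t)$. Integration gives (17). ∎

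**Proof of Corollary 5.1.** Let $A$ and $y$ be as in the definition of $\Gamma(s)$.

(i) Give $c\in A$ mass $m(c)=1$ if no trace contains $c$ together with another point. Otherwise give it mass $1/\Delta$. Every trace has mass at most 1, so $m(A)\le\tau(s)$. A maximal trace is either a singleton of mass 1 or has at least two points. Therefore

$$\min(1,2/\Delta)\sum_ey_e\le\sum_ey_e\,m(A_e)=m(A)\le\tau(s).$$

(ii) List the antichain $A$ with the first coordinate increasing, and hence the second decreasing. Every trace is an interval in this list, and distinct maximal traces have distinct left endpoints.

The first point lies in exactly one maximal trace $I_1$. The experiments with this trace have total weight 1, and all others whose traces meet $I_1$ have weight 0. Repeat the argument at the first point after $I_1$. In this way $y$ partitions $A$ into maximal traces $I_1,\dots,I_m$, with $\sum y_e=m$.

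No trace contains two of their left endpoints, since it would then properly contain some $I_i$. Hence $\tau(s)\ge m$. ∎

## References.

Dimakis, A. and Walrand, J. (2006) Sufficient Conditions for Stability of Longest-Queue-First Scheduling: Second-Order Properties Using Fluid Limits. *Advances in Applied Probability*, **38**, pp. 505-521.

Ferguson, T. S. and Tatsuoka, C. (2004) An Optimal Strategy for Sequential Classification on Partially Ordered Sets. *Statistics and Probability Letters*, **68**, pp. 161-168.

Freund, Y. and Schapire, R. E. (1999) Adaptive Game Playing Using Multiplicative Weights. *Games and Economic Behavior*, **29**, pp. 79-103.

Guo, X., Mu, Y. and Yang, X. (2024) Periodicity in Hedge-Myopic System and an Asymmetric NE-Solving Paradigm for Two-Player Zero-Sum Games. arXiv preprint.

Joo, C., Lin, X. and Shroff, N. B. (2009) Understanding the Capacity Region of the Greedy Maximal Scheduling Algorithm in Multihop Wireless Networks. *IEEE/ACM Transactions on Networking*, **17**, pp. 1132-1145.

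Kartik, D., Nayyar, A. and Mitra, U. (2018) Sequential Experiment Design for Hypothesis Verification. arXiv:1812.01137.

Kartik, D., Nayyar, A. and Mitra, U. (2019) Fixed-Horizon Active Hypothesis Testing. arXiv:1911.06912.

Nowak, R. D. (2011) The Geometry of Generalized Binary Search. *IEEE Transactions on Information Theory*, **57**, pp. 7893-7906.

Tatsuoka, C. (2014) Sequential Classification on Lattices with Experiment-Specific Response Distributions. *Sequential Analysis*, **33**, pp. 400-420.

Tatsuoka, C., Chen, W. and Lu, X. (2023) Bayesian Group Testing with Dilution Effects. *Biostatistics*, **24**, pp. 885-900.

Tatsuoka, C. and Ferguson, T. (2003) Sequential Classification on Partially Ordered Sets. *Journal of the Royal Statistical Society, Series B*, **65**, pp. 143-157.
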